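\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Min}{\mathcal{M}}
\newcommand{\Rbird}{\R_{\mathit{bird}}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\nm}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\nmW}{\nm^{\mathsf{w}}_{\R}}
\newcommand{\nmS}{\nm^{\Sch,Q}_{\R}}
\newcommand{\ltW}{<^{\mathsf{w}}_{\R}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ap}{\mathsf{p}}
\newcommand{\ab}{\mathsf{b}}
\newcommand{\af}{\mathsf{f}}
\newcommand{\aw}{\mathsf{w}}
\newtheorem{Observation}{Observation}

\title{Nonmonotonic Inference from Tested Conditionals:\\
A Bayesian Sampling Semantics for System W}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
System~W completes a consistent propositional knowledge base of conditionals by means of stipulated priorities. We derive it from Bayesian conditioning in a model that contains no priorities. The individuals of a population are a priori independent, and each conditional has passed many sample tests. We let first the population grow, and then the numbers of tests, in fixed but unknown proportions. If samples have size proportional to the population and each has an independent Dirichlet-distributed selection bias, then the conclusions whose posterior probability tends to one are exactly the system~W inferences. This is an instance of a dichotomy: every sampling scheme that is regular and of moderate growth either fails to make the tested conditionals themselves probable for some knowledge base, or yields exactly system~W for all of them. Unbiased sampling with replacement yields a proper extension of system~W. For both kinds of sampling, dropping the proportionality of the numbers of tests yields conditional entailment restricted to linear priority orders.
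\end{abstract}

\section{Introduction}

Reasoning with rules that admit exceptions is a central topic of knowledge representation, and many inference relations have been proposed for it. A long-standing way of justifying such a relation is to show that its conclusions are probably true. Adams~\cite{Adams} did this for what is now called system~P. Pearl's system~Z~\cite{Pearl} received probabilistic justifications from Bamber~\cite{Bamber}, who asks what holds in nearly every probabilistic model of the premises, and from Hill and Paris~\cite{HillParis}. Maximum entropy leads to additive ranking functions~\cite{GMP} of the kind studied as c-representations~\cite{KI}, and is itself explained by conditioning in a large random population~\cite{GHK,BGHK}.

System~W was introduced by Komo and Beierle~\cite{KB} to combine system~Z with skeptical c-inference~\cite{BEKK}. It extends both, and it lets exceptional subclasses inherit properties. Later work showed that it satisfies syntax splitting~\cite{HBsplit} and characterizes the multipreference closure of Giordano and Gliozzi~\cite{GG,HBmp}. Its definition rests on three stipulations. The priority of a conditional is its level in the inclusion-maximal tolerance partition. One violation on a higher level outweighs any number of violations on lower levels. Within a level, violations are compared by set inclusion only. It is not evident why conclusions drawn in this way should be probable.

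Prioritized inference has been given numerical representations before. Bourne and Parsons~\cite{BP} reproduce lexicographic entailment by maximum entropy with suitably chosen rule strengths. Benferhat, Saffiotti and Smets~\cite{BSS} recover several prioritized systems from infinitesimal belief functions, and Komo and Beierle~\cite[Proposition~2]{KB} use c-representations whose impacts grow from level to level. In these constructions, the priorities are determined first and the numbers are chosen to match them. We know of no derivation of system~W from a probabilistic model that does not already contain its priorities.

This paper gives such a derivation. We use the random populations of~\cite{GHK,BGHK}, but condition on different evidence: each conditional ``if $A$ then usually $B$'' has been tested on many samples of $A$-individuals, and no test found a counterexample. An exception is harder to overlook in a small class than in a large one. Tests of the rules about birds make penguins rare, and this rarity makes each test of a rule about penguins much more severe. We show that all three stipulations follow from this feedback.

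All results concern finite consistent propositional knowledge bases. The population size tends to infinity before the numbers of tests do, and, except in the last item, these numbers grow in fixed but arbitrary proportions. Our contributions are the following.
\begin{itemize}
\item We prove that system~W is \emph{sound and complete} for posterior probability tending to one under P\'olya sampling, where samples have size proportional to the population and independent Dirichlet selection biases. We also determine the worst-case order of the logarithm of the error probability (Corollary~\ref{cor:polya}).
\item We prove a \emph{dichotomy} for all regular sampling schemes of moderate growth (Definition~\ref{def:scheme}): a scheme that always makes the tested conditionals probable yields exactly system~W. Even without the growth condition, a regular scheme that always validates system~Z validates all of system~W (Theorem~\ref{thm:main}).
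\item We show that unbiased sampling with replacement validates system~W and, for some knowledge bases, more (Observation~\ref{obs:unbiased}).
\item For a class of schemes that includes P\'olya and unbiased sampling, we show that unrestricted growth of the numbers of tests yields the conditional entailment of Geffner and Pearl~\cite{GefP}, restricted to linear priority orders (Theorem~\ref{thm:arbitrary}).
\end{itemize}

Section~\ref{sec:prelim} fixes the logical background. Section~\ref{sec:model} introduces the sampling model and analyses its posterior. Section~\ref{sec:inference} defines the resulting inference relation and compares it with system~W, and Section~\ref{sec:concl} concludes.

\section{Conditionals, Tolerance, and System W}\label{sec:prelim}

Let $\Omega$ be the set of worlds of a finite propositional alphabet. We identify worlds with complete conjunctions, write $AB$ for $A\wedge B$ and $\ol{A}$ for $\neg A$, and denote the set of models of $A$ by $\Omega_A$. A world \emph{verifies} the conditional $(B|A)$ if it satisfies $AB$, and \emph{falsifies} it if it satisfies $A\ol{B}$. A \emph{knowledge base} is a set $\R=\{r_1,\dots,r_N\}$ of conditionals $r_i=(B_i|A_i)$ with $N\geq1$. The set of its members falsified by $\omega$ is $\xi(\omega)$.

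A set of conditionals \emph{tolerates} $r$ if some world verifies $r$ and falsifies no member of the set. A \emph{tolerance partition} of $\R$ is an ordered partition $\T=(\T_0,\dots,\T_l)$ in which each member of $\T_j$ is tolerated by $\T_j\cup\dots\cup\T_l$. We call $\R$ \emph{consistent} if it has such a partition~\cite{Pearl,GolP}. \emph{All knowledge bases in this paper are consistent.} Hence every nonempty subset of $\R$ tolerates one of its members, namely any member from the lowest block that it meets. In particular, some world falsifies nothing.

The \emph{inclusion-maximal} partition $\mathit{OP}(\R)=(\R_0,\dots,\R_k)$ is obtained by putting into $\R_j$ all members of $\R\setminus(\R_0\cup\dots\cup\R_{j-1})$ that are tolerated by this set. The \emph{level} of $r\in\R_j$ is $Z(r)=j$. Put $\kappa^Z(\omega)=0$ if $\xi(\omega)=\emptyset$, and $\kappa^Z(\omega)=1+\max\{Z(r)\mid r\in\xi(\omega)\}$ otherwise. \emph{System~Z} infers $B$ from $A$ if for each $\omega'\in\Omega_{A\ol{B}}$ there is $\omega\in\Omega_{AB}$ with $\kappa^Z(\omega)<\kappa^Z(\omega')$. It infers $B_i$ from $A_i$ for every $i$~\cite{Pearl}.

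We state the definition of system~W for an arbitrary tolerance partition.

\begin{definition}[preferred structure, system W \cite{KB}]
For a tolerance partition $\T$, we write $\omega<_{\T}\omega'$ if there is an $m$ with
\[
\xi(\omega)\cap\T_m\subsetneq\xi(\omega')\cap\T_m
\quad\text{and}\quad
\xi(\omega)\cap\T_j=\xi(\omega')\cap\T_j\ \text{ for all } j>m .
\]
We then say that the preference holds \emph{at level $m$}. We write $A\nm_{\T}B$ if for each $\omega'\in\Omega_{A\ol{B}}$ there is $\omega\in\Omega_{AB}$ with $\omega<_{\T}\omega'$. For $\T=\mathit{OP}(\R)$, these relations are the \emph{preferred structure} $\ltW$ and \emph{system~W inference} $\nmW$.
\end{definition}

Every system~Z inference is a system~W inference~\cite[Proposition~4]{KB}. We will also use the following immediate consequence of the definition.
\begin{quote}
$(\ast)$ If $\xi(\omega)\neq\xi(\omega')$ and $\omega\not<_{\T}\omega'$, then the highest block in which $\xi(\omega)$ and $\xi(\omega')$ differ contains a member of $\xi(\omega)\setminus\xi(\omega')$.
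\end{quote}

\begin{example}[$\Rbird$]\label{ex:bird}
Let $\ap,\ab,\af,\aw$ stand for penguin, bird, flies, and has wings. Our running example $\Rbird$ consists of
\[
r_1=(\af|\ab),\qquad r_2=(\aw|\ab),\qquad r_3=(\ab|\ap),\qquad r_4=(\ol{\af}|\ap).
\]
Here $\R_0=\{r_1,r_2\}$ and $\R_1=\{r_3,r_4\}$. System~W infers $\aw$ from $\ap$, because $\ap\ab\ol{\af}\aw$ is preferred to every other penguin world. System~Z does not, because $\kappa^Z(\ap\ab\ol{\af}\aw)=\kappa^Z(\ap\ab\ol{\af}\,\ol{\aw})=1$. This is the drowning problem.
\end{example}

\section{Tested Conditionals and Limit Frequencies}\label{sec:model}

We first describe how samples are drawn from a population $\{1,\dots,M\}$. The description does not refer to any knowledge base. Logarithms are natural, and $L(x)=1-\log x$ for $0<x\leq1$.

\begin{definition}[sampling scheme]\label{def:scheme}
A \emph{sampling scheme} $\Sch$ specifies for each $M$ a random nonempty set $S_M\subseteq\{1,\dots,M\}$ whose distribution is invariant under permutations and gives singletons positive probability. Put $G_M(a)=\Pr(S_M\subseteq\{1,\dots,a\})$. The scheme is \emph{regular} if there is a function $h:(0,1]\to(0,\infty)$ such that $h(x)$ is nonincreasing, $x\,h(x)$ is nondecreasing, and
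\begin{equation}\label{eq:profile}
\log\frac{G_M(a)}{G_M(v)}=M\int_{v/M}^{a/M}h(x)\,dx+o(M)
\end{equation}
uniformly for $1\leq v\leq a\leq M$. Define $\psi$ on $[1,\infty)$ by $\psi(L(x))=h(x)$. A regular scheme is
\begin{itemize}
\item \emph{moderate} if $\psi(2y)\leq D\,\psi(y)$ for some constant $D$ and all $y\geq1$;
\item \emph{steep} if $\psi(z)/z\geq\sigma\,\psi(y)/y$ for some constant $\sigma>0$ and all $z\geq y\geq1$.
\end{itemize}
\end{definition}

Informally, an exception in a class of relative size $x$ escapes a test with probability $e^{-h(x)}$. Regularity says that a larger class receives no more scrutiny per member, and no less scrutiny in total. It gives
\begin{equation}\label{eq:h}
h(x')\leq h(x)\leq\frac{x'}{x}\,h(x')\quad(x\leq x'),
\qquad
\psi(y)\leq\psi(y+u)\leq e^{u}\psi(y)\quad(u\geq0).
\end{equation}
In particular, $h$ is continuous.

\begin{example}[three schemes]\label{ex:schemes}
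Fix $t>0$ and let $m=\lceil tM\rceil$.
\begin{enumerate}
\item \emph{Unbiased sampling} makes $m$ uniform draws with replacement. Here $G_M(a)=(a/M)^m$, so \eqref{eq:profile} holds with $h(x)=t/x$ and error at most $\log M$. Since $\psi(y)=te^{y-1}$, the scheme is steep but not moderate.

\item \emph{P\'olya sampling} with parameter $\beta>0$ first chooses selection probabilities for the individuals from the symmetric Dirichlet distribution with parameter $\beta$, and then makes $m$ independent draws with these probabilities. For $\beta=1$ all selection biases are equally likely, and for large $\beta$ the bias is slight. The moments of the beta distribution give
\[
G_M(a)=\prod_{j=0}^{m-1}\frac{\beta a+j}{\beta M+j}.
\]
Put $h(x)=\beta\log(1+t/(\beta x))$. Comparison of a sum with an integral shows, for real $u\in[1,M]$,
\[
h(u/M)\leq\sum_{j=0}^{m-1}\frac{\beta}{\beta u+j}\leq h(u/M)+\frac1u .
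\]
Integration over $[v,a]$ yields \eqref{eq:profile} with error at most $\log M$. The function $xh(x)$ is nondecreasing because $\log(1+u)\geq u/(1+u)$. The quotient $\psi(y)/y$ is continuous, positive, and tends to $\beta$, so it lies between two positive constants. Thus the scheme is both moderate and steep.

\item \emph{Bernoulli sampling} includes each individual independently with a fixed probability $p\in(0,1)$, conditionally on the sample being nonempty. Here $G_M(a)$ is proportional to $(1-p)^{M-a}(1-(1-p)^a)$. So $h=-\log(1-p)$ is constant, and the scheme is moderate.
\end{enumerate}
\end{example}

\begin{definition}[tests, posterior $\pi_{\nn}$]\label{def:posterior}
A \emph{prior} is a strictly positive probability distribution $Q$ on $\Omega$. Each of the $M$ individuals is independently assigned a world according to $Q$. Let $X$ be the resulting distribution of relative frequencies on $\Omega$, with the convention $X(B|A)=1$ if $X(A)=0$.

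A \emph{test} of $(B|A)$ draws $S_M$ conditionally on all its members satisfying $A$. It is \emph{passed} if all of them satisfy $B$, and it fails if no individual satisfies $A$. Given the population, tests are independent. For a vector $\nn=(n_1,\dots,n_N)$ of positive integers, each $r_i$ is tested $n_i$ times, and $E_{\nn}$ is the event that all tests are passed. We put
\[
\pi_{\nn}(B|A)=\liminf_{M\to\infty}\ \mathbb{E}\bigl[X(B|A)\bigm|E_{\nn}\bigr].
\]
\end{definition}

Thus $\pi_{\nn}(B|A)$ is the posterior probability that a randomly chosen $A$-individual of a large population satisfies $B$. For uniform $Q$, the distribution of populations is the random-worlds prior of~\cite{BGHK}. The event $E_{\nn}$ has positive probability for $M\geq N$, since each $A_iB_i$ is satisfiable and $G_M(1)>0$.

For the rest of this section, fix a regular scheme, $\R$, and $Q$, and put
\[
s=|\Omega|,\qquad q=-\log\min_{\omega}Q(\omega),\qquad\theta=q+N .
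\]
For a probability distribution $P$ on $\Omega$, write $a_i=P(A_i)$, $v_i=P(A_iB_i)$, and $f_i=P(A_i\ol{B_i})$. Define
\begin{equation}\label{eq:J}
J(P)=\sum_{\omega}P(\omega)\log\frac{P(\omega)}{Q(\omega)}+\sum_{i=1}^{N}n_i\int_{v_i}^{a_i}h(x)\,dx\ \in[0,\infty].
\end{equation}
The first sum is the relative entropy $\mathrm{KL}(P\|Q)$. We call the $i$th term of the second sum the \emph{cost} of $r_i$; it vanishes if $f_i=0$. The minimizers of $J$ are the \emph{limit frequencies}, and $\Min(\nn)$ denotes their set. The following lemma justifies this name. Its concentration argument is the usual one for random worlds (cf.~\cite{GHK}).

\begin{lemma}\label{lem:conc}
The set $\Min(\nn)$ is nonempty and compact, and its members are strictly positive. If $\varphi$ is a bounded function of distributions that is continuous at the strictly positive ones, then all accumulation points of $\mathbb{E}[\varphi(X)\mid E_{\nn}]$, as $M\to\infty$, lie between the minimum and the maximum of $\varphi$ on $\Min(\nn)$. In particular,
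\begin{equation}\label{eq:sandwich}
\min_{P\in\Min(\nn)}P(B|A)\ \leq\ \pi_{\nn}(B|A)\ \leq\max_{P\in\Min(\nn)}P(B|A).
\end{equation}
\end{lemma}

\begin{proof}
By Fatou's lemma, $J$ is lower semicontinuous, and $J(Q)<\infty$. Hence $\Min(\nn)$ is nonempty and compact.

Suppose that $P\in\Min(\nn)$ is not strictly positive, and let $\R'=\{r_i\mid a_i=0\}$. There is a world $\omega$ with $P(\omega)=0$ that falsifies no member of $\R'$. This is clear if $\R'=\emptyset$. Otherwise, take a world witnessing that $\R'$ tolerates one of its members. Move mass $\varepsilon$ to $\omega$ from a world of positive probability. The relative entropy changes by $\varepsilon\log\varepsilon+O(\varepsilon)$. The costs of the members of $\R'$ remain zero. Every other cost increases by at most $O(\varepsilon)$, because its upper limit $a_i$ is positive and its lower limit $v_i$ can decrease only if it is positive. So $J$ decreases for small $\varepsilon$, a contradiction.

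There are at most $(M+1)^s$ possible values $P$ of $X$, and each satisfies
\[
(M+1)^{-s}e^{-M\,\mathrm{KL}(P\|Q)}\leq\Pr(X=P)\leq e^{-M\,\mathrm{KL}(P\|Q)}
\]
\cite[Section~11.1]{CT}. Given $X=P$, the probability of $E_{\nn}$ is zero if some $v_i=0$, and is $\prod_i\bigl(G_M(Mv_i)/G_M(Ma_i)\bigr)^{n_i}$ otherwise. By \eqref{eq:profile}, $\Pr(X=P,E_{\nn})$ is therefore zero in the first case, and $e^{-MJ(P)+o(M)}$, uniformly in $P$, in the second.

Since $J$ is continuous at its minimizers, approximating one of them gives $\Pr(E_{\nn})\geq e^{-M\min J-o(M)}$. Outside any open neighbourhood of $\Min(\nn)$, lower semicontinuity gives $J\geq\min J+\varepsilon$ for some $\varepsilon>0$. So the posterior probability of that neighbourhood tends to one, and the remaining claims follow.
\qed
\end{proof}

We next relate limit frequencies to c-representations, in which the rank of a world is the sum of the impacts of the conditionals that it falsifies~\cite{KI}. For $P\in\Min(\nn)$, define
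\begin{gather*}
y_i=L(a_i),\qquad \eta_i=n_ih(a_i)=n_i\psi(y_i),\qquad g_i=n_i\bigl(h(v_i)-h(a_i)\bigr),\\
\kappa_P(\omega)=\sum_{r_i\in\xi(\omega)}\eta_i .
\end{gather*}
We call $\eta_i$ the \emph{impact} of $r_i$. The number $g_i$ acts as a reward for verifying $r_i$.

\begin{lemma}\label{lem:stat}
Let $P\in\Min(\nn)$. Then $0\leq g_i\leq\eta_if_i/v_i$ for all $i$, and for all $\omega$,
\begin{equation}\label{eq:stat}
\Bigl|-\log P(\omega)-\kappa_P(\omega)+\sum_{i:\,\omega\models A_iB_i}g_i\Bigr|\leq q .
\end{equation}
Consequently, whenever $\omega\models A_i$,
\begin{equation}\label{eq:witness}
y_i\leq q+1+\kappa_P(\omega)
\qquad\text{and}\qquad
\eta_i\leq e^{q}\,n_i\,\psi\bigl(1+\kappa_P(\omega)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $g_i$ follow from \eqref{eq:h}. Let $g(\omega)$ be the sum in \eqref{eq:stat}. Since $P$ is an interior minimizer, there is a Lagrange multiplier $\mu$ with
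\[
\log\frac{Q(\omega)}{P(\omega)}=\mu+\kappa_P(\omega)-g(\omega)\qquad\text{for all }\omega .
\]
Evaluating this at a world that falsifies nothing gives $\mu\geq-q$. Averaging it with respect to $P$ gives
\[
-\mathrm{KL}(P\|Q)=\mu+\sum_in_i\bigl(a_ih(a_i)-v_ih(v_i)\bigr)\geq\mu ,
\]
so $\mu\leq0$. As $0\leq-\log Q(\omega)\leq q$, we obtain \eqref{eq:stat}. Finally, \eqref{eq:witness} follows from \eqref{eq:stat}, $a_i\geq P(\omega)$, $g(\omega)\geq0$, and \eqref{eq:h}.
\qed
\end{proof}

System~W disregards verification. A reward from a high level could, however, be small compared with the impacts on that level and still exceed all impacts on a lower one. The next proposition excludes this by bounding every reward by~$1$. Its proof uses the global minimality of $P$.

\begin{proposition}[additive form]\label{prop:additive}
There is a constant $K\geq1$, depending only on $N$, $s$, and $q$, with the following property. If $P\in\Min(\nn)$ satisfies $\eta_i\geq Ky_i$ for all $i$, then
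\begin{equation}\label{eq:additive}
\bigl|-\log P(\omega)-\kappa_P(\omega)\bigr|\leq\theta\qquad\text{for all }\omega\in\Omega .
\end{equation}
\end{proposition}

\begin{proof}
Choose $K\geq2s$ such that
\begin{equation}\label{eq:K}
\eta/2>s\bigl(\log(2s\eta)+1+q+8N\bigr)\qquad\text{for all }\eta\geq K .
\end{equation}
Note that $\eta_i\geq K$ for all $i$, since $y_i\geq1$. Call $r_i$ \emph{bad} if $\eta_if_i>v_i$. If no conditional is bad, then all $g_i\leq1$, and \eqref{eq:additive} follows from \eqref{eq:stat}.

Suppose that there is a bad conditional. Let $x>0$ be the largest probability of a world falsifying a bad conditional, and let $r_*$ be a bad conditional falsified by a world of probability $x$. Fix a world $\omega_0$ that falsifies nothing. Form $P'$ by moving to $\omega_0$ the entire mass of all worlds of probability at most $x$. The mass moved is at most $\delta=sx$. We compare $J(P')$ with $J(P)$.

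\emph{Relative entropy.} The function $z\mapsto zL(z)$ is increasing on $(0,1]$, so each emptied world contributes an increase of at most $xL(x)$. The derivative of $z\log(z/Q(\omega_0))$ is at most $1+q$. The total increase is thus at most $\delta(L(x)+1+q)$.

\emph{Conditionals whose falsifying worlds all have probability at most $x$.} These include all bad conditionals, and their costs become zero. The former cost of $r_*$ was at least $n_*h(a_*)f_*\geq\eta_*x$.

\emph{The remaining conditionals.} Such an $r_i$ is not bad and has $f_i>x$. Hence $v_i\geq\eta_if_i\geq2\delta$ and $a_i\leq2v_i$. Under $P'$, its verifying mass is at least $v_i-\delta$ and its falsifying mass is at most $f_i$. As $h$ is nonincreasing, its cost increases by at most
\[
n_i\int_{v_i-\delta}^{a_i-\delta}h(z)\,dz-n_i\int_{v_i}^{a_i}h(z)\,dz
=n_i\int_{v_i-\delta}^{v_i}\bigl(h(z)-h(z+f_i)\bigr)\,dz .
\]
For $v_i/2\leq z\leq v_i$, two applications of \eqref{eq:h} give
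\[
h(z)-h(z+f_i)\leq h(z)\,\frac{f_i}{z+f_i}\leq4h(a_i)\cdot\frac{2f_i}{v_i}.
\]
So the increase is at most $8\delta\,\eta_if_i/v_i\leq8\delta$.

Since $J(P')\geq J(P)$, these estimates yield $\eta_*\leq s(L(x)+1+q+8N)$. Because $r_*$ is bad, $a_*\leq2\eta_*f_*\leq2s\eta_*x$, and therefore
\[
L(x)\leq y_*+\log(2s\eta_*)\leq\frac{\eta_*}{2s}+\log(2s\eta_*).
\]
The last two bounds on $\eta_*$ and $L(x)$ contradict \eqref{eq:K}.
\qed
\end{proof}

The feedback between rarity and impact is described by a recursion. For real $x\geq1/\psi(1)$, put
\begin{equation}\label{eq:Lambda}
\Lambda_0(x)=1,\qquad\Lambda_{j+1}(x)=x\,\psi\bigl(\Lambda_j(x)\bigr).
\end{equation}
For P\'olya sampling, $\Lambda_j(x)=\Theta(x^j)$.

\begin{definition}[separating scheme]
A regular scheme is \emph{separating} if, for all $j\geq0$ and $\lambda\geq1$, we have $\Lambda_{j+1}(x)/\Lambda_j(\lambda x)\to\infty$ as $x\to\infty$.
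\end{definition}

\begin{lemma}\label{lem:Lambda}
Let $\lambda\geq1$.
\begin{enumerate}
\item[(i)] $\Lambda_j(x)$ is nondecreasing in $j$ and $x$, and $\Lambda_j(\lambda x)\geq\lambda\Lambda_j(x)$ for $j\geq1$.
\item[(ii)] For a moderate scheme and fixed $j$ and $\lambda$, $\Lambda_j(\lambda x)=O(\Lambda_j(x))$.
\item[(iii)] Every steep scheme is separating.
\end{enumerate}
\end{lemma}

\begin{proof}
All three claims follow by induction on $j$. For (i), use $\Lambda_1\geq\Lambda_0$ and the monotonicity of $\psi$. For (ii), use $\psi(2^ly)\leq D^l\psi(y)$. For (iii), the case $j=0$ is $x\psi(1)\to\infty$, and
\[
\frac{\Lambda_{j+2}(x)}{\Lambda_{j+1}(\lambda x)}
=\frac{\psi(\Lambda_{j+1}(x))}{\lambda\,\psi(\Lambda_j(\lambda x))}
\geq\frac{\sigma}{\lambda}\cdot\frac{\Lambda_{j+1}(x)}{\Lambda_j(\lambda x)}
\]
as soon as the last quotient is at least~$1$.
\qed
\end{proof}

We now let $\nn=n\ww$, where $n\to\infty$ and $\ww=(w_1,\dots,w_N)$ is a fixed vector of positive integers, called \emph{weights}. The inclusion-maximal partition then appears in the sizes of the impacts.

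\begin{proposition}[emergence of the levels]\label{prop:levels}
Let the scheme be separating, and fix $\ww$. For $0\leq j\leq k+1$, put
\[
c=e^{-\theta}/s,\qquad
C_j=1+Ne^{q}\max\bigl(\{1\}\cup\{w_i\mid Z(r_i)<j\}\bigr).
\]
For all sufficiently large $n$, every $P\in\Min(n\ww)$ satisfies \eqref{eq:additive} and
\begin{gather}
1+\sum_{Z(r_i)<j}\eta_i\ \leq\ \Lambda_j(C_jn),\label{eq:sum}\\
w_i\,\Lambda_{j+1}(cn)\ \leq\ \eta_i\ \leq\ w_i\,\Lambda_{j+1}(C_jn)\qquad\text{for }r_i\in\R_j .\label{eq:impact}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $U_j$ be the left-hand side of \eqref{eq:sum}. Each $r_i\in\R_j$ is verified by a world that falsifies only conditionals of level below $j$. So \eqref{eq:witness} gives
\[
y_i\leq q+U_j\qquad\text{and}\qquad\eta_i\leq e^qw_in\,\psi(U_j).
\]
We have $U_0=1$. Summing over the levels up to $j$ gives $U_{j+1}\leq C_{j+1}n\psi(U_j)$, provided $n\psi(1)\geq1$. Since $C_j\leq C_{j+1}$, induction proves \eqref{eq:sum}. The upper bound in \eqref{eq:impact} follows because $e^q\leq C_j$.

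\emph{Additive form.} As the scheme is separating, for large $n$ and all $i$,
\[
1\leq y_i\leq q+\Lambda_k(C_kn)\leq\Lambda_{k+1}(n/K).
\]
Choose $j\leq k$ with $\Lambda_j(n/K)\leq y_i\leq\Lambda_{j+1}(n/K)$. Then
\[
\eta_i\geq n\psi\bigl(\Lambda_j(n/K)\bigr)=K\Lambda_{j+1}(n/K)\geq Ky_i ,
\]
and Proposition~\ref{prop:additive} gives \eqref{eq:additive}.

\emph{Lower bounds.} We show by induction on $j$ that $Z(r_i)\geq j$ implies $\eta_i\geq w_i\Lambda_{j+1}(cn)$. For $j=0$, this follows from $\eta_i\geq w_in\psi(1)$ and $c\leq1$. Let $Z(r_i)\geq j+1$. By inclusion-maximality, $\R_j\cup\dots\cup\R_k$ does not tolerate $r_i$. Hence every model of $A_i$, whether it verifies or falsifies $r_i$, falsifies a conditional of level at least $j$. The induction hypothesis and \eqref{eq:additive} give $a_i\leq s\,e^{\theta-\Lambda_{j+1}(cn)}$, so $\Lambda_{j+1}(cn)\leq y_i+\log(1/c)$. By \eqref{eq:h},
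\[
\eta_i=w_in\psi(y_i)\geq w_i\,cn\,\psi\bigl(\Lambda_{j+1}(cn)\bigr)=w_i\Lambda_{j+2}(cn).
\]
This completes the induction.
\qed
\end{proof}

\begin{example}[$\Rbird$, cont.]
Under P\'olya sampling, with any fixed weights, $\eta_1,\eta_2=\Theta(n)$ and $\eta_3,\eta_4=\Theta(n^2)$. By \eqref{eq:additive}, the limit frequencies satisfy
\[
P(\ap)=e^{-\Theta(n)},\qquad
P(\ol{\aw}|\ap)=e^{-\Theta(n)},\qquad
P(\af|\ap)=e^{-\Theta(n^2)} .
\]
So almost all penguins have wings. For an arbitrary knowledge base, Proposition~\ref{prop:levels} shows that P\'olya sampling gives $L(P(\omega))=\Theta(n^{\kappa^Z(\omega)})$. Thus $\kappa^Z$ records only the exponent with which the surprise of a world grows. The drowning problem arises because winged and wingless penguins have the same exponent.
\end{example}

\section{Sampling Inference and System W}\label{sec:inference}

A qualitative knowledge base does not say which of its conditionals have been tested more often than others. We therefore accept the conclusions that become probable for all proportions.

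\begin{definition}[sampling inference, $\nmS$]
For a regular scheme $\Sch$ and a prior $Q$, we write $A\nmS B$ if
\[
\lim_{n\to\infty}\pi_{n\ww}(B|A)=1\qquad\text{for every weight vector }\ww .
\]
The scheme satisfies \emph{direct inference} if, for every knowledge base $\R$ and the uniform prior $Q$, we have $A\nmS B$ for all $(B|A)\in\R$.
\end{definition}

Direct inference asks only that sufficiently many successful tests make the tested conditionals themselves probable. We first prove soundness and completeness of system~W for separating schemes, and then show that separation is forced.

\begin{proposition}[sampling captures system W]\label{prop:sound}
Let $\Sch$ be separating. For all $\R$ and $Q$, $A\nmW B$ implies $A\nmS B$.
\end{proposition}

\begin{proof}
Fix $\ww$, and let $\omega\ltW\omega'$ at level $m$. In $\kappa_P(\omega')-\kappa_P(\omega)$, the levels above $m$ cancel, and level $m$ contributes a nonempty sum of impacts. By Proposition~\ref{prop:levels}, for large $n$ and all $P\in\Min(n\ww)$,
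\[
\kappa_P(\omega')-\kappa_P(\omega)\geq\Lambda_{m+1}(cn)-\Lambda_m(C_mn)\geq\tfrac12\Lambda_{m+1}(cn).
\]
With \eqref{eq:additive}, this gives
\begin{equation}\label{eq:ratio}
P(\omega')/P(\omega)\leq\exp\bigl(2\theta-\tfrac12\Lambda_{m+1}(cn)\bigr)\longrightarrow0 .
\end{equation}
If $A\nmW B$, every $\omega'\in\Omega_{A\ol{B}}$ has such an $\omega$ in $\Omega_{AB}$. So $P(B|A)\to1$ uniformly on $\Min(n\ww)$, and \eqref{eq:sandwich} applies.
\qed
\end{proof}

For the converse, we adapt the idea behind \cite[Proposition~2]{KB} of choosing impacts in favour of a given world. Here the impacts cannot be chosen freely, so we control them through the numbers of tests.

\begin{proposition}[system W captures sampling]\label{prop:complete}
Let $\Sch$ be moderate and separating, and fix $\R$ and $Q$. For each world $\omega'$ there is a weight vector $\ww$ such that, for all large $n$ and all $P\in\Min(n\ww)$,
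\begin{equation}\label{eq:favour}
\kappa_P(\omega')\leq\kappa_P(\omega)\qquad\text{whenever not }\omega\ltW\omega' .
\end{equation}
Consequently, $A\nmS B$ implies $A\nmW B$.
\end{proposition}

\begin{proof}
We choose the weights level by level. The constant $c$ does not depend on the weights, and $C_j$ depends only on those below level $j$. Once these are fixed, Lemma~\ref{lem:Lambda}(ii) provides a positive integer $\rho_j$ with $\Lambda_{j+1}(C_jn)\leq\rho_j\Lambda_{j+1}(cn)$ for large $n$. For $r_i\in\R_j$, put $w_i=1$ if $r_i\in\xi(\omega')$, and $w_i=(N+1)\rho_j$ otherwise.

Suppose that $\omega\ltW\omega'$ fails. If $\xi(\omega)=\xi(\omega')$, then \eqref{eq:favour} is trivial. Otherwise, let $m$ be the highest level on which these sets differ. By $(\ast)$ and Proposition~\ref{prop:levels},
\begin{align*}
\kappa_P(\omega)-\kappa_P(\omega')
&\geq(N+1)\rho_m\Lambda_{m+1}(cn)-N\Lambda_{m+1}(C_mn)-\Lambda_m(C_mn)\\
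&\geq\Lambda_{m+1}(C_mn)-\Lambda_m(C_mn)\ \geq\ 0 .
\end{align*}

If $A\nmW B$ fails, there is an $\omega'\in\Omega_{A\ol{B}}$ to which no world in $\Omega_{AB}$ is preferred. For its weights, \eqref{eq:favour} and \eqref{eq:additive} give $P(AB)\leq se^{2\theta}P(\omega')$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:gap}
\pi_{n\ww}(B|A)\leq1-\frac{1}{1+se^{2\theta}}
\end{equation}
for all large $n$, so $A\nmS B$ fails.
\qed
\end{proof}

\begin{proposition}[separation is necessary]\label{prop:necessary}
A regular scheme is separating in each of the following cases.
\begin{enumerate}
\item[(a)] For every knowledge base, sampling inference with the uniform prior contains system~Z inference.
\item[(b)] The scheme is moderate and satisfies direct inference.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $l\geq1$ and $\lambda\geq1$. We must show $\Lambda_{l+1}(x)/\Lambda_l(\lambda x)\to\infty$; for $l=0$ this always holds. Take distinct worlds $u_0,\dots,u_{l+1},u'_0,\dots,u'_{l+1}$ over a large enough alphabet, and let $Q$ be uniform. Let $\R$ consist of the two chains
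\[
r_j=(u_j\,|\,u_j\vee u_{j+1}),\qquad r'_j=(u'_j\,|\,u'_j\vee u'_{j+1})\qquad(0\leq j\leq l).
\]
Only $u_j$ verifies $r_j$, and only $u_{j+1}$ falsifies it, and likewise for the second chain. So $\R$ is consistent and $\kappa^Z(u_j)=\kappa^Z(u'_j)=j$.

In both cases, all members of $\R$ are sampling inferences. In case (a), so is $(u'_l\,|\,u'_l\vee u_{l+1})$. Fix any $\ww$, and apply Lemma~\ref{lem:conc} to the sum $\varphi(P)$ of the numbers $1-P(B|A)$ over these conditionals. It gives $P_n\in\Min(n\ww)$ with $\varphi(P_n)\to0$. Put $z_j=L(P_n(u_j))$ and $z'_j=L(P_n(u'_j))$. Then $\Delta_j:=z_{j+1}-z_j\to\infty$ for $0\leq j\leq l$. In case (a), also $z_{l+1}\geq z'_l$ for large $n$.

\emph{Growth along a chain.} Lemma~\ref{lem:stat} gives
\[
1\leq z_0\leq1+q,\qquad
z_{j+1}=\eta_j-g_{j+1}+O(1),\qquad
0\leq g_j\leq\eta_je^{-\Delta_j},
\]
where $g_{l+1}:=0$. Moreover $\eta_j\geq n\psi(1)\to\infty$. We claim that $z_{j+1}/\eta_j\to1$ for all $j$. This is clear for $j=l$. If it holds for some $j\geq1$, then for large $n$,
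\[
g_j\leq2(z_j+\Delta_j)e^{-\Delta_j}\leq2z_j(1+\Delta_j)e^{-\Delta_j}=o(z_j),
\]
so it holds for $j-1$. This proves the claim.

For large $n$ we have $z_j-1\leq y_j\leq z_j$. The claim and \eqref{eq:h} therefore give
\begin{equation}\label{eq:chain}
\tfrac16\,w_jn\,\psi(z_j)\leq z_{j+1}\leq2\,w_jn\,\psi(z_j).
\end{equation}
Put $\Gamma=2e^q$. If $j\geq1$ and $w_0=\dots=w_{j-1}=W$, induction on \eqref{eq:chain} yields
\begin{equation}\label{eq:chain2}
\Lambda_j(Wn/6)\leq z_j\leq\Lambda_j(\Gamma Wn)
\end{equation}
for large $n$. The same holds for the second chain.

\emph{Case (a).} Use weight $1$ on the first chain, and an integer weight $W\geq12\Gamma\lambda$ on the second. By \eqref{eq:chain2}, $\Lambda_{l+1}(\Gamma n)\geq z_{l+1}\geq z'_l\geq\Lambda_l(Wn/6)$ for large $n$. Taking $n=\lfloor x/\Gamma\rfloor$ and using Lemma~\ref{lem:Lambda}(i), we obtain for large $x$
\[
\Lambda_{l+1}(x)\geq\Lambda_l\Bigl(\frac{Wx}{12\Gamma}\Bigr)\geq\frac{W}{12\Gamma\lambda}\,\Lambda_l(\lambda x).
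\]
Since $W$ can be arbitrarily large, the quotient tends to infinity.

\emph{Case (b).} Use weight $W$ on $r_0,\dots,r_{l-1}$ and weight $1$ elsewhere. By \eqref{eq:chain} and \eqref{eq:chain2}, for large $n$,
\[
\Lambda_l(Wn/6)\leq z_l\leq z_{l+1}\leq2n\,\psi\bigl(\Lambda_l(\Gamma Wn)\bigr)\leq\Lambda_{l+1}(\Gamma Wn)/W .
\]
Taking $n=\lfloor x/(\Gamma W)\rfloor$ gives $\Lambda_{l+1}(x)\geq W\Lambda_l(x/(12\Gamma))$ for large $x$. By Lemma~\ref{lem:Lambda}(ii), $\Lambda_l(\lambda x)/\Lambda_l(x/(12\Gamma))$ is bounded, and the bound does not involve $W$. Again $W$ is arbitrary.
\qed
\end{proof}

These propositions combine into our main result.

\begin{theorem}[system W from sampling]\label{thm:main}
Let $\Sch$ be a regular sampling scheme.
\begin{enumerate}
\item If $\Sch$ is moderate, then it satisfies direct inference if and only if
\[
A\nmS B\iff A\nmW B
\]
for all consistent $\R$, all priors $Q$, and all formulas $A,B$.
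\item If $\Sch$ is steep, then $\nmS$ contains $\nmW$ for all consistent $\R$ and all priors $Q$.
\item Without any growth condition, the following are equivalent: $\nmS$ contains system~Z inference for all consistent $\R$ and all $Q$; $\nmS$ contains $\nmW$ for all consistent $\R$ and all $Q$; $\Sch$ is separating.
\end{enumerate}
\end{theorem}

\begin{proof}
A moderate scheme with direct inference is separating by Proposition~\ref{prop:necessary}(b), so Propositions~\ref{prop:sound} and~\ref{prop:complete} give the equivalence in part~1. Conversely, system~W infers every member of $\R$. Part~2 follows from Lemma~\ref{lem:Lambda}(iii) and Proposition~\ref{prop:sound}. Part~3 follows from Propositions~\ref{prop:necessary}(a) and~\ref{prop:sound}, since system~W contains system~Z.
\qed
\end{proof}

By part~3 and Example~\ref{ex:bird}, no regular scheme yields exactly system~Z on all knowledge bases. Both alternatives in part~1 occur. Bernoulli sampling has $\Lambda_2=\Lambda_1$, so it is not separating and violates direct inference. P\'olya sampling yields system~W, and the level at which system~W decides a query determines the reliability of the answer.

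\begin{corollary}[P\'olya sampling]\label{cor:polya}
Let $\Sch$ be P\'olya sampling with any $\beta,t>0$. For every consistent $\R$ and every prior $Q$, we have $A\nmS B$ if and only if $A\nmW B$.

Moreover, let $A\nmW B$ with $A\ol{B}$ satisfiable, and put
\[
d=1+\min_{\omega'\in\Omega_{A\ol{B}}}\max\{m\mid\omega\ltW\omega'\text{ at level $m$ for some }\omega\in\Omega_{AB}\}.
\]
For every $\ww$ there is an $\varepsilon>0$ with $1-\pi_{n\ww}(B|A)\leq e^{-\varepsilon n^d}$ for all large $n$. For some $\ww$, we have $1-\pi_{n\ww}(B|A)=e^{-\Theta(n^d)}$.
\end{corollary}

\begin{proof}
The scheme is moderate and steep, hence separating, so Propositions~\ref{prop:sound} and~\ref{prop:complete} give the first claim. The upper bound follows from \eqref{eq:ratio}, \eqref{eq:sandwich}, and $\Lambda_j(x)=\Theta(x^j)$.

For the lower bound, let $\omega'$ attain the minimum, and take its weights from Proposition~\ref{prop:complete}. For $\omega\in\Omega_{AB}$, either \eqref{eq:favour} applies, or $\omega\ltW\omega'$ at a level below $d$. In both cases $\kappa_P(\omega')-\kappa_P(\omega)\leq\Lambda_d(C_dn)=O(n^d)$, using \eqref{eq:sum} in the second. Now apply \eqref{eq:additive} and \eqref{eq:sandwich}.
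\qed
\end{proof}

Moderation cannot be omitted from part~1 of Theorem~\ref{thm:main}.

\begin{Observation}\label{obs:unbiased}
Unbiased sampling validates every system~W inference. For some knowledge base, it validates an inference that system~W does not license.
\end{Observation}

\begin{proof}
The scheme is steep, which gives the first claim. Over the atoms $p_1,\dots,p_4$, consider
\[
r_1=(\ol{p_1}|\top),\qquad r_2=(\ol{p_2}|\top),\qquad r_3=(p_3|p_1),\qquad r_4=(p_4|p_1p_2),
\]
with levels $0,0,1,1$. The worlds $\omega=p_1p_2\ol{p_3}p_4$ and $\omega'=p_1p_2p_3\ol{p_4}$ falsify $\{r_1,r_2,r_3\}$ and $\{r_1,r_2,r_4\}$, respectively. So system~W does not infer $\omega$ from $\omega\vee\omega'$.

The world $p_1\ol{p_2}p_3p_4$ falsifies only $r_1$ and is preferred to every model of $p_1p_2$. Since $h(x)=t/x$, \eqref{eq:ratio} shows that, uniformly on $\Min(n\ww)$,
\[
\frac{\eta_4}{\eta_3}=\frac{w_4}{w_3}\cdot\frac{P(p_1)}{P(p_1p_2)}\longrightarrow\infty .
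\]
Thus $\kappa_P(\omega')-\kappa_P(\omega)=\eta_4-\eta_3\to\infty$. By \eqref{eq:additive} and \eqref{eq:sandwich}, $\omega\vee\omega'\nmS\omega$.
\qed
\end{proof}

By Corollary~\ref{cor:polya}, none of these additional inferences survives a Dirichlet selection bias with fixed parameter, however slight that bias is.

Finally, we drop the assumption that the numbers of tests are proportional. The result shows that this assumption is what singles out the inclusion-maximal partition.

\begin{theorem}[arbitrary amounts of evidence]\label{thm:arbitrary}
Let $\Sch$ be a steep scheme, $\R$ consistent, and $Q$ a prior. Then $\pi_{\nn}(B|A)\to1$ as $\min_in_i\to\infty$ if and only if $A\nm_{\T}B$ for every tolerance partition $\T$ of $\R$.
\end{theorem}

\begin{proof}
Steepness gives $\eta_i\geq\sigma\psi(1)n_iy_i$. So, as $\min_in_i\to\infty$, we have $y_i=o(\eta_i)$, and by Proposition~\ref{prop:additive}, \eqref{eq:additive} eventually holds on all of $\Min(\nn)$.

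Assume that $A\nm_{\T}B$ for all $\T$, but that convergence fails. By \eqref{eq:sandwich}, there are $\varepsilon>0$, a sequence of vectors $\nn$ with $\min_in_i\to\infty$, and $P\in\Min(\nn)$ with $P(B|A)\leq1-\varepsilon$. After passing to a subsequence, we may assume that
\begin{itemize}
\item a fixed $\omega'\in\Omega_{A\ol{B}}$ satisfies $P(\omega')\geq\varepsilon P(A)/s$,
\item for each $i$, a fixed world $\omega_i$ is a most probable model of $A_i$, and
\item all quotients $\eta_i/\eta_j$ converge in $[0,\infty]$.
\end{itemize}
Put $r_i$ and $r_j$ into the same block if this limit is finite and positive, and order the blocks by increasing impact. By \eqref{eq:additive}, $\kappa_P(\omega_i)\leq y_i+\log s+\theta=o(\eta_i)$. Hence $\omega_i$ falsifies only conditionals in blocks below that of $r_i$. In particular, it verifies $r_i$. So the blocks form a tolerance partition $\T$, and some $\omega\in\Omega_{AB}$ satisfies $\omega<_{\T}\omega'$. The impacts in the deciding block dominate all lower ones, so $\kappa_P(\omega')-\kappa_P(\omega)\to\infty$. Thus $P(\omega')/P(A)\to0$, a contradiction.

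Conversely, suppose that $A\nm_{\T}B$ fails, as witnessed by $\omega'\in\Omega_{A\ol{B}}$. Renumber the conditionals by increasing block, listing the members of $\xi(\omega')$ first within each block. This linearization is familiar from preferred subtheories~\cite{Brewka}. By $(\ast)$, if $\omega\in\Omega_{AB}$ and $\xi(\omega)\neq\xi(\omega')$, then the last conditional on which the two sets differ belongs to $\xi(\omega)$.

Each $r_i$ is verified by a world that falsifies only earlier conditionals. So \eqref{eq:witness} gives $\eta_i\leq e^qn_i\psi(1+\sum_{j<i}\eta_j)$. By induction, $\sum_{j<i}\eta_j$ is bounded on $\Min(\nn)$ by a function of $n_1,\dots,n_{i-1}$ alone. As $\eta_i\geq n_i\psi(1)$, we can successively choose $n_1,\dots,n_N$, all as large as we like, such that $\eta_i>\sum_{j<i}\eta_j$ for all $i$ and all $P\in\Min(\nn)$. Then $\kappa_P(\omega')\leq\kappa_P(\omega)$ for all $\omega\in\Omega_{AB}$. Hence $\pi_{\nn}(B|A)$ obeys the bound in \eqref{eq:gap}, and convergence fails.
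\qed
\end{proof}

The renumbering in this proof shows that it suffices to consider tolerance partitions into singletons. These are the linear orders of $\R$ in which every subset of $\R$ that does not tolerate a conditional $r\in\R$ contains a conditional below $r$. This is the admissibility condition of Geffner and Pearl~\cite{GefP}. So Theorem~\ref{thm:arbitrary} gives a probabilistic semantics for their conditional entailment, restricted to linear priority orders.

\begin{example}[$\Rbird$, cont.]
System~W prefers $\ap\ab\ol{\af}\,\ol{\aw}$, which falsifies $r_1$ and $r_2$, to $\ap\ab\af\aw$, which falsifies $r_4$. Under P\'olya or unbiased sampling with proportional evidence, the first kind of penguin is therefore far more frequent than the second. But $(\{r_1\},\{r_3,r_4\},\{r_2\})$ is also a tolerance partition, and it reverses the preference. The conclusion can thus be lost if the rule about wings has been tested vastly more often than the others.
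\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

We derived system~W for finite consistent propositional knowledge bases by conditioning a random population on successful tests. Every moderate regular sampling scheme with direct inference yields exactly system~W, and P\'olya sampling is such a scheme. The model accounts for each part of the definition. Independent tests produce additive impacts, as in c-representations. The rarity of exceptional classes separates these impacts into levels, and proportional amounts of evidence make them the levels of system~Z. Ignorance of the proportions leaves set inclusion as the comparison within a level.

Our results concern an iterated limit and samples that grow with the population, and we give no bounds for a fixed population size. Finding such bounds is a natural next step. It also remains to describe the exact inference relation of unbiased sampling with proportional evidence, to treat selection biases shared between tests, and to extend the semantics to first-order conditionals.

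\end{document}
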